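# How Many Seeds Does a Meta-algorithm Need? Tight Reductions from Randomized Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic algorithm for online linear optimization also handles convex losses and fully adaptive adversaries. A randomized algorithm need not handle either. We determine how many independent seeds of such an algorithm a black-box meta-algorithm needs in order to repair this.

Suppose that the base algorithm has expected regret $\delta T\ge\sqrt T$ against oblivious linear losses, and is the only source of feasible points. With $m$ seeds, the optimal dimension-free regret per round is $\Theta(\delta+(\delta/m)^{1/3})$ against oblivious convex losses. Against fully adaptive adversaries it is $\Theta(\delta+m^{-1/2}+(\delta/m)^{1/5})$. Both rates improve polynomially on averaging independent copies. The second rate holds until $m$ is within a logarithmic factor of the dimension, and it drops to $\Theta(\delta)$ once $m$ exceeds the dimension by such a factor.

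The upper bounds rest on a cube-root approximation theorem for random convex sets, and the adaptive lower bound uses tree codes. Our meta-algorithms make exponentially many calls to each seed. We show that this is unavoidable for the first rate.

## 1 Introduction

In online convex optimization, an agent picks points of a convex set for $T$ rounds while an adversary picks convex losses. Much of the theory consists of reductions between versions of this game. Pedramfar and Aggarwal [1] organize these reductions as meta-algorithms. In their framework, a guarantee against fully adaptive linear losses extends to convex losses, stochastic gradients and zeroth order feedback. Here a fully adaptive adversary is one that sees the current action before choosing the loss.

A guarantee against oblivious linear losses enters this chain only when the algorithm is deterministic [1, Theorem 1]. The restriction is needed. On $[-1,1]$, run gradient descent and round each iterate to $\pm1$ without bias. This algorithm has regret $O(\sqrt T)$ against oblivious linear losses, but regret $T$ on the fixed loss $|x|$.

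A randomized agent in [1] samples a seed $\omega$ before the game and then acts as a deterministic algorithm $\mathcal A_\omega$. With infinitely many seeds one could play the mean action, which is deterministic. This leads to our question:

> *If a meta-algorithm has only $m$ of the algorithms $\mathcal A_\omega$, what regret can it guarantee?*

Table 1 gives the answer.

**Table 1.** Optimal regret per round, up to universal constants, for a base algorithm with regret $\delta T$ in dimension $d$.

| Target adversary | Optimal rate | Range | Theorems |
|---|---|---|---|
| Oblivious, convex | $\delta+(\delta/m)^{1/3}$ | $d\ge(m/\delta)^{2/3}$ | 3, 6 |
| Fully adaptive, linear or convex | $\delta+m^{-1/2}+(\delta/m)^{1/5}$ | $d\ge144\,m\log_2(2/\delta)$ | 5, 7 |
| Weakly adaptive, linear | $\delta+m^{-1/2}+(\delta/m)^{1/5}$ | as above, and $m\le T/2$ | 5, 7 |
| Weakly adaptive, linear | $\delta$ | $m\ge T$ | 1 (known) |
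| All of the above | $\delta$ | $m\ge(d+1)\log_2(3/\delta)$ | 4 |

The results fall into four groups.

**(i)** Theorem 2 is geometric. Suppose that a random convex subset of $\mathcal K$ optimizes each fixed linear function to expected error $\delta$. Then the hull of $m$ independent copies passes within expected distance $O(\delta+(\delta/m)^{1/3})$ of each fixed point of $\mathcal K$. Averaging gives only $O(\delta+m^{-1/2})$.

**(ii)** Theorem 3 turns this into a reduction from convex to linear losses. A single seed already gives sublinear regret: base regret $\sqrt T$ becomes $O(T^{5/6})$.

**(iii)** Theorem 5 handles fully adaptive adversaries. For base regret $\sqrt T$ it gives
$$O\big(\sqrt T+Tm^{-1/2}+T^{9/10}m^{-1/5}\big),$$
where blocking and averaging give $O(\sqrt T+Tm^{-1/4})$.

**(iv)** Theorems 6 and 7 show that these rates are optimal. Up to logarithms, preserving $\sqrt T$ regret takes $\min\{d,T\}$ seeds for oblivious convex losses and $\min\{d,T^2\}$ seeds for fully adaptive adversaries. Theorem 8 shows that the improvement in (ii) requires exponentially many calls.

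**Related works:** Linearization goes back to Zinkevich [2], and Follow-the-Perturbed-Leader [3] is the standard randomized base algorithm. Drawing a new seed in each round protects against weakly adaptive adversaries [4; 5, Lemma 4.1]. Actions drawn with fresh randomness are also treated in [6].

The closest upper bounds are due to Hazan and Minasyan [7], who average sampled perturbed leaders and use blocks of rounds. Aggarwal [8] obtains sharp tradeoffs between regret and the number of calls to a linear optimization oracle. Those works count calls to an exact oracle. We count seeds of an algorithm that is reliable only on inputs independent of its seed, and each seed may be called many times. We know of no earlier lower bound for this resource in online convex optimization.

Counting independent copies is standard for robust streaming and dynamic algorithms [9, 10, 11]. Our use of a fresh group of seeds per block follows sketch switching [9], and Theorem 4 is a net argument in the style of [12]. We also borrow the following tools:

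- Maurey's empirical method [13], and the fact that farthest points are exposed [14];
- the distance penalty of Cutkosky and Orabona [15], applied to random sets as in [16];
- Schulman's tree codes [17];
- the idea, used in Feldman's lower bound for empirical risk minimization [18], that some codeword is missed by every sample.

## 2 Background and Notations

Norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For a compact convex set $C$, we write $\Pi_C$ for the projection onto $C$ and $h_C(v)=\max_{x\in C}\langle v,x\rangle$ for its support function. The letters $c_0,C_0$ denote positive universal constants.

We use three standard facts.

- If $h_C\ge h_{\mathcal K}-\gamma$ on the unit sphere, then every point of $\mathcal K$ is within distance $\gamma$ of $C$.
- The function $\operatorname{dist}(\cdot,C)$ is convex and 1-Lipschitz. A subgradient at $y$ is the unit vector along $y-\Pi_C(y)$, or $0$ if $y\in C$.
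- On a domain of diameter at most $\Delta$, Online Gradient Descent ($\mathtt{OGD}$) satisfies $\sum_{t\le T}\langle o_t,x_t-u\rangle\le\Delta\sqrt T$ for all $o_t\in\mathbb B$ and all $u$ in the domain [2].

## 3 Problem Setup

The domain $\mathcal K\subseteq\mathbb B$ is compact and convex. In round $t$, the agent plays $x_t\in\mathcal K$. It then receives a subgradient $o_t\in\mathbb B$, at $x_t$, of a convex 1-Lipschitz loss $f_t$.

As in [1], an adversary is *oblivious* if the losses and their oracles are fixed in advance. It is *weakly adaptive* if those of round $t$ depend only on $x_1,\dots,x_{t-1}$, and *fully adaptive* if they may also depend on $x_t$. The regret against a class of adversaries is the supremum over that class of
$$\mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\Big].$$

A base algorithm $\mathcal A$ has a probability space $\Omega$ of seeds. With seed $\omega$, it maps a history $o_1,\dots,o_{t-1}\in\mathbb B$, where $t\le T$, to a point $\mathcal A_\omega(o_{<t})\in\mathcal K$. Throughout, we fix $T^{-1/2}\le\delta\le1$.

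**Definition 1.** The pair $(\mathcal K,\mathcal A)$ is *valid* if, for every fixed $o_1,\dots,o_T\in\mathbb B$ and $u\in\mathcal K$,
$$\mathbb E_\omega\sum_{t=1}^T\langle o_t,\mathcal A_\omega(o_{<t})-u\rangle\le\delta T.$$

**Definition 2.** An *$m$-seed meta-algorithm* knows $d,T,\delta$ and may use its own randomness. Independent seeds $\omega_1,\dots,\omega_m$ are drawn before the game. A *call* specifies an index $i$ and any history, and the *answer* is the value of $\mathcal A_{\omega_i}$ on that history. The meta-algorithm may make finitely many calls at any time. Each of its actions must lie in the convex hull of the answers received so far.

The last condition expresses black-box access. The meta-algorithm has no description of $\mathcal K$, so the points of this hull are the only ones it knows to be feasible.

For a class of adversaries, take the regret divided by $T$, maximize over valid pairs, and minimize over $m$-seed meta-algorithms. We denote the resulting value by

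- $V^{\mathrm o}$ for oblivious convex losses,
- $V^{\mathrm w}$ for weakly adaptive linear losses,
- $V^{\mathrm f}$ for fully adaptive convex losses.

Clearly $V^{\mathrm o},V^{\mathrm w}\le V^{\mathrm f}$.

**Remark 1.** All three values are at least $\delta$. The algorithm that always answers $0$ is valid on the segment $[0,\delta e_1]$. It forces regret $\delta T$ on the fixed linear loss $-\langle e_1,x\rangle$.

## 4 A Previous Result: Oblivious to weakly adaptive adversary

We record the standard resampling argument [4, 5] for comparison.

**Theorem 1.** If $m\ge T$, then $V^{\mathrm w}=\delta$.

The proof is in Appendix A. Theorem 7 will show that half as many seeds can be far from enough. For $\delta=T^{-1/2}$ and $m=\lfloor T/2\rfloor$, the optimal regret in high dimension is $\Theta(T^{7/10})$.

## 5 Linear functionals to points

Fix a $\delta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\delta)^d$. For $v\in\mathcal N$, let $w_\omega(v)$ be the average of the $T$ actions of $\mathcal A_\omega$ on the constant sequence $o_t=-v$. Validity gives
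$$\mathbb E\langle v,w_\omega(v)\rangle\ge h_{\mathcal K}(v)-\delta.\tag{1}$$

**Definition 3.** The *body* of the seed $\omega$ is $\mathcal K_\omega=\operatorname{conv}\{w_\omega(v):v\in\mathcal N\}$.

A body can be computed with $T|\mathcal N|$ calls. Inequality (1) concerns only linear functionals, while convex losses require control of distances. The next theorem provides it.

**Theorem 2.** Let $(\mathcal K,\mathcal A)$ be valid, and let $C$ be the convex hull of the bodies of $k$ independent seeds. Then, for every $u\in\mathcal K$,
$$\mathbb E\operatorname{dist}(u,C)\le\rho_k:=3\delta+5(\delta/k)^{1/3}.$$

The proof is in Appendix B. The expected distance is a convex function of $u$, so it is nearly maximized at a strongly exposed point of $\mathcal K$. A random point of $\mathcal K$ whose mean is close to such a point has small variance. Averaging therefore converges unusually fast at the hardest point.

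## 6 Linear to convex with oblivious adversary

Let $\mathcal A'$ be any online convex optimization algorithm that takes its domain as input.

> **Meta-algorithm 1: $\mathtt{HULL}(\mathcal A,\mathcal A')$**
>
> 1. Compute $C=\operatorname{conv}(\mathcal K_{\omega_1}\cup\dots\cup\mathcal K_{\omega_m})$.
> 2. Run $\mathcal A'$ on the domain $C$ for $T$ rounds.

**Theorem 3.** Suppose that $\mathcal A'$ has regret at most $R'$ against oblivious adversaries on every polytope in $\mathbb B$. Then $\mathtt{HULL}(\mathcal A,\mathcal A')$ has regret at most $R'+\rho_mT$ against oblivious adversaries on $\mathcal K$. In particular,
$$V^{\mathrm o}\le5\delta+5(\delta/m)^{1/3}.$$

When there are more seeds than dimensions by a logarithmic factor, $C$ approximates all of $\mathcal K$ at once. Adaptivity then costs nothing.

**Theorem 4.** If $m\ge(d+1)\log_2(3/\delta)$, then $V^{\mathrm f}\le7\delta$.

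Both proofs are in Appendix C.

## 7 Oblivious to fully adaptive adversary

With fewer seeds, an adaptive adversary can steer the best comparator toward a point that $C$ misses. We therefore use a fresh group of seeds in each block of rounds. An unconstrained iterate carries the information between blocks, and each group supplies one stochastic subgradient of the expected distance from Theorem 2.

> **Meta-algorithm 2: Oblivious to fully adaptive, $\mathtt{OTF}(\mathcal A)$**
>
> **Input:** an integer $1\le J\le\min\{m,T\}$.
>
> Set $k=\lfloor m/J\rfloor$, $L=\lceil T/J\rceil$, $\eta=1/(2\sqrt J)$ and $y_1=0$. Split the rounds into $J$ consecutive blocks of length at most $L$.
>
> For $j=1,\dots,J$:
>
> 1. Let $C_j$ be the convex hull of the bodies of $k$ unused seeds.
> 2. Play $\hat x_j=\Pi_{C_j}(y_j)$ throughout block $j$.
> 3. Let $g_j$ be the sum of the subgradients received in this block, divided by $L$.
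> 4. Let $n_j$ be the unit vector along $y_j-\hat x_j$, or $0$ if $y_j=\hat x_j$.
> 5. Set $y_{j+1}=y_j-\eta(g_j+n_j)$.

**Theorem 5.** Against fully adaptive adversaries, $\mathtt{OTF}(\mathcal A)$ has regret at most $2T(\rho_k+3/\sqrt J)$. With $J=\lfloor\min\{m,T,(m/\delta)^{2/5}\}\rfloor$, this gives
$$V^{\mathrm f}\le C_0\big(\delta+m^{-1/2}+(\delta/m)^{1/5}\big).$$

The proof is in Appendix D. If $\rho_k$ were replaced by the averaging bound $O(\delta+k^{-1/2})$, the best choice of $J$ would give only $O(\delta+m^{-1/4})$.

## 8 Optimality of the meta-algorithms

Theorems 6 and 7 use only the convex hull condition of Definition 2. They hold even if the meta-algorithm chooses its seeds and observes each loss function in full.

**Theorem 6.** For all $d$ and $m$,
$$V^{\mathrm o}\ge c_0\Big(\delta+\min\big\{(\delta/m)^{1/3},\ \delta d/m\big\}\Big).$$

**Theorem 7.** Let $d\ge144\,m\log_2(2/\delta)$ and $\Lambda=\delta+m^{-1/2}+(\delta/m)^{1/5}$. Then
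$$V^{\mathrm f}\ge c_0\Lambda,\qquad V^{\mathrm w}\ge c_0(1-m/T)\Lambda.$$
Both bounds hold with linear losses.

The proofs are in Appendices E and F. In Theorem 7, the vertices of the domain encode lists of seeds, and each seed avoids the vertices whose list contains it. A fixed vertex is rarely avoided, so the base algorithm is valid. The adversary reads from the actions which seeds have been used, and builds a comparator that lists them all. A tree code lets it penalize every listed seed before the list is complete, in dimension nearly linear in $m$.

Comparing Theorems 1 and 3–5 with Theorems 6 and 7 gives the cost of preserving the base regret.

**Corollary 1.** Up to factors $O(\log(2/\delta))$, the number of seeds necessary and sufficient for regret $O(\delta T)$ is

- $\min\{d,\delta^{-2}\}$ for oblivious convex losses,
- $\min\{d,\delta^{-4},T\}$ for weakly adaptive linear losses,
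- $\min\{d,\delta^{-4}\}$ for fully adaptive linear or convex losses.

Computing a body takes exponentially many calls in $d$. For fixed $T$ and $\delta$, some exponential dependence is needed to beat averaging.

**Theorem 8.** Suppose that an $m$-seed meta-algorithm makes at most $Q$ calls, and that $d\ge C_0\delta^{-2}\log(2QT)$. Then there is a valid pair on which its regret for the fixed loss $f(x)=\|x\|$ is at least $T/(10\sqrt m)$.

The proof is in Appendix G.

## 9 Applications

**Stochastic gradients:** With unbiased subgradient estimates in $\mathbb B$, $\mathtt{OGD}$ has regret at most $2\sqrt T$ against oblivious adversaries [1, Theorem 5]. By Theorem 3, $\mathtt{HULL}(\mathcal A,\mathtt{OGD})$ has regret $O(\delta T+(\delta/m)^{1/3}T)$ with this feedback. Theorem 6 shows that this is optimal in high dimension, since exact subgradients are a special case.

**Two-point feedback:** With a sufficiently small smoothing parameter, the algorithm $\mathtt{FOTZO\text{-}2P}(\mathtt{OGD})$ of [1, Theorem 8] has regret $O(d\sqrt T)$ from two exact function values per round. Using it as $\mathcal A'$ gives regret $O(d\sqrt T+\delta T+(\delta/m)^{1/3}T)$. All of its queries lie in $C\subseteq\mathcal K$.

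**Randomized optimization oracles:** Theorems 2–5 use the base algorithm only through (1). They therefore apply to any randomized data structure that returns points of $\mathcal K$ and solves each fixed unit-norm linear problem to expected error $\delta$. In this reading, $m$ is the number of independent copies of the data structure.

## 10 Conclusions

We have determined the cost, in seeds, of bringing a randomized algorithm for oblivious linear losses into the framework of [1]. The dimension-free rates are tight up to constants. For fully adaptive adversaries, the transition at $m\approx d$ is located up to logarithmic factors.

We have not determined $V^{\mathrm w}$ throughout $T/2<m<T$, nor whether the term $\delta d/m$ in Theorem 6 is attainable. We also leave open the optimal fully adaptive rate when the number of calls is polynomial.

## A Proof of Theorem 1

Play $x_t=\mathcal A_{\omega_t}(o_{<t})$, and let $\bar{\mathcal A}=\mathbb E_\omega\mathcal A_\omega$. Against a weakly adaptive linear adversary, $o_1,\dots,o_t$ are independent of $\omega_t$. Hence $\mathbb E\langle o_t,x_t\rangle=\mathbb E\langle o_t,\bar{\mathcal A}(o_{<t})\rangle$. By validity, $\bar{\mathcal A}$ has regret at most $\delta T$ on every sequence, including the realized one. Remark 1 gives the matching lower bound. ∎

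## B Proof of Theorem 2

Put $\gamma=3\delta$.

**Lemma 1.** For every $z\in\mathcal K$, there is a random point $Y_\omega\in\mathcal K_\omega$ with $\|\mathbb EY_\omega-z\|\le\gamma$.

*Proof.* Let $\bar{\mathcal K}=\operatorname{conv}\{\mathbb Ew_\omega(v):v\in\mathcal N\}$. By (1), $h_{\bar{\mathcal K}}\ge h_{\mathcal K}-\delta$ on $\mathcal N$. Both support functions are 1-Lipschitz, so $h_{\bar{\mathcal K}}\ge h_{\mathcal K}-3\delta$ on the sphere. Thus $z$ is within $\gamma$ of a convex combination $\sum_v\pi_v\mathbb Ew_\omega(v)$. Take $Y_\omega=\sum_v\pi_vw_\omega(v)$. ∎

Let $\phi(y)=\mathbb E\operatorname{dist}(y,C)$, a convex 1-Lipschitz function on $\mathbb R^d$, and let $\lambda=(\gamma/k)^{1/3}$. We prove that $\phi\le\gamma+3\lambda$ on $\mathcal K$. This implies the theorem because $3\cdot3^{1/3}<5$. Since $\phi\le2$ on $\mathcal K$, we may assume $\lambda\le1$.

Let $z$ maximize $\psi(y)=\phi(y)+\lambda\|y\|^2$ over $\mathcal K$. Let $v$ be a subgradient at $z$ of $\psi$, viewed as a function on $\mathbb R^d$. Then $\|v\|\le1+2\lambda\le3$. For every $y\in\mathcal K$, maximality and strong convexity give
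$$0\ge\psi(y)-\psi(z)\ge\langle v,y-z\rangle+\lambda\|y-z\|^2.$$
Substitute the point $Y_\omega$ that Lemma 1 provides for $z$, and take expectations:
$$\lambda\,\mathbb E\|Y_\omega-z\|^2\le\langle v,z-\mathbb EY_\omega\rangle\le3\gamma.$$

The average of $Y_{\omega_1},\dots,Y_{\omega_k}$ lies in $C$. By independence,
$$\phi(z)\le\|\mathbb EY_\omega-z\|+\sqrt{\frac{\mathbb E\|Y_\omega-\mathbb EY_\omega\|^2}{k}}\le\gamma+\sqrt{\frac{3\gamma}{\lambda k}}=\gamma+\sqrt3\,\lambda.$$
Finally, every $u\in\mathcal K$ satisfies $\phi(u)\le\psi(u)\le\psi(z)\le\phi(z)+\lambda$. ∎

## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The losses are fixed, so a minimizer $u\in\mathcal K$ of $\sum_tf_t$ can be chosen independently of the seeds. Conditionally on the seeds, the expected total loss is at most
$$R'+\sum_tf_t(\Pi_C(u))\le R'+\sum_tf_t(u)+T\operatorname{dist}(u,C).$$
Take expectations and apply Theorem 2. For $\mathcal A'=\mathtt{OGD}$, we have $R'=2\sqrt T\le2\delta T$. ∎

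*Proof of Theorem 4.* For $v\in\mathcal N$, the gap $h_{\mathcal K}(v)-\langle v,w_\omega(v)\rangle$ is nonnegative and has mean at most $\delta$. It therefore exceeds $2\delta$ with probability at most $1/2$.

Except with probability $|\mathcal N|2^{-m}\le\delta/3$, we thus have $h_C\ge h_{\mathcal K}-2\delta$ on $\mathcal N$. In that case $h_C\ge h_{\mathcal K}-4\delta$ on the sphere, and all of $\mathcal K$ is within $4\delta$ of $C$.

The guarantee of $\mathtt{OGD}$ holds on every realized sequence, and all distances are at most 2. Hence $\mathtt{HULL}(\mathcal A,\mathtt{OGD})$ has regret at most $2\sqrt T+4\delta T+2\delta T/3\le7\delta T$. ∎

## D Proof of Theorem 5

Fix an adversary. The iterate $y_j$ is determined by the first $j-1$ groups of seeds. Write $\mathbb E_j$ for expectation conditional on these groups. Let $\phi(y)=\mathbb E\operatorname{dist}(y,C_1)$ and $\bar n_j=\mathbb E_jn_j$.

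Since $C_j$ is independent of the earlier groups, $\mathbb E_j\|\hat x_j-y_j\|=\phi(y_j)$. Moreover, $n_j$ is a subgradient of $\operatorname{dist}(\cdot,C_j)$ at $y_j$, so $\bar n_j$ is a subgradient of $\phi$ there. By Theorem 2,
$$\langle\bar n_j,y_j-u\rangle\ge\phi(y_j)-\rho_k\qquad\text{for all }u\in\mathcal K\text{ simultaneously.}\tag{2}$$

We have $\|g_j+n_j\|\le2$. Expanding $\|y_{j+1}-u\|^2$ and telescoping gives
$$\sum_j\langle g_j+n_j,y_j-u\rangle\le\frac1{2\eta}+2\eta J=2\sqrt J.\tag{3}$$

Combine (2) and (3) with $\langle g_j,\hat x_j-y_j\rangle\le\|\hat x_j-y_j\|$ and $\|u\|\le1$. This yields
$$\begin{aligned}\max_{u\in\mathcal K}\sum_j\langle g_j,\hat x_j-u\rangle\le{}&2\sqrt J+J\rho_k+\sum_j\big(\|\hat x_j-y_j\|-\phi(y_j)\big)\\&-\sum_j\langle n_j-\bar n_j,y_j\rangle+\Big\|\sum_j(n_j-\bar n_j)\Big\|.\end{aligned}$$
The first two sums on the right have mean zero. The last term has mean at most $\sqrt J$, because its summands are martingale differences with second moments at most 1.

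By convexity of the losses, the regret is at most $L$ times the expectation of the left side. Since $L\le2T/J$, the first claim follows.

For the stated choice of $J$, we have $k\ge m/(2J)$ and $J\le(m/\delta)^{2/5}$. Hence
$$(\delta/k)^{1/3}\le2^{1/3}(\delta/m)^{1/5}.$$
Also $J^{-1/2}\le\sqrt2\max\{m^{-1/2},T^{-1/2},(\delta/m)^{1/5}\}$, and $T^{-1/2}\le\delta$. ∎

## E Proof of Theorem 6

The first lemma turns a randomized map on vertices into a base algorithm.

**Lemma 2.** Let $(v_i)_{i\in I}$ be a finite family of vectors of norm at most 5. Let $\sigma_\omega:I\to I$ be a random map with $\|\mathbb Ev_{\sigma_\omega(i)}-v_i\|\le5\delta$ for all $i$. Then $\mathcal K=\frac1{15}\operatorname{conv}\{v_i\}$ has a valid base algorithm such that every answer of $\mathcal A_\omega$ lies in
$$P_\omega=\tfrac1{15}\operatorname{conv}\{v_{\sigma_\omega(i)}:i\in I\}.$$

*Proof.* Run $\mathtt{OGD}$ on $\mathcal K$, whose diameter is at most $2/3$. Write its iterate as $\frac1{15}\sum_i\pi_iv_i$, choosing the probability vector $\pi$ of least norm. Answer $\frac1{15}\sum_i\pi_iv_{\sigma_\omega(i)}$.

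On a fixed history, $\pi$ does not depend on $\omega$, so the mean answer is within $\delta/3$ of the iterate. The expected regret is at most $\frac23\sqrt T+\frac13\delta T\le\delta T$. ∎

The second lemma gives a family in which every seed leaves a mark that it cannot cheaply remove. Fix integers $s,k\ge1$ and a number
$$0<\epsilon\le\min\{s\delta,(sk)^{-1/2}\}.\tag{4}$$
Put $D=2sk$ and $I_0=\{\nu\in\mathbb Z_{\ge0}^D:\|\nu\|^2\le4s\}$. Write $|\nu|=\sum_c\nu_c$, and note that $|\nu|\le\|\nu\|^2$ by integrality. Define
$$p(\nu)=\epsilon\left(\sqrt k\Big(\nu-\frac{|\nu|}D\mathbf 1\Big),\ \frac{\|\nu\|^2}s\right)\in\mathbb R^{D+1}.$$

For a *color* $c\in[D]$, let $\tau_c(\nu)=\nu+e_c$ if $\|\nu\|^2<s$, and let $\tau_c(\nu)=\nu$ otherwise. This maps $I_0$ into itself because $\sqrt s+1\le2\sqrt s$. For $G\subseteq[D]$ with $|G|\le k$, let $\theta_G=(\mathbf 1_G/\sqrt k,\,1)$, so that $\|\theta_G\|^2\le2$.

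**Lemma 3.** For every $\nu\in I_0$ and every such $G$:

1. $\|p(\nu)\|^2\le20$.
2. If $c$ is uniform on $[D]$, then $\|\mathbb Ep(\tau_c(\nu))-p(\nu)\|\le2\delta$.
3. $\langle\theta_G,p(\nu)\rangle\ge0$, and $\langle\theta_G,p(\tau_c(\nu))\rangle\ge\epsilon/2$ for every $c\in G$.

*Proof.* The two parts of $p(\nu)$ have norms at most $2\epsilon\sqrt{sk}\le2$ and $4\epsilon\le4$. This proves item 1.

For item 2, we may assume $\|\nu\|^2<s$. The first part has zero mean increment, since $\mathbb E(e_c-\mathbf 1/D)=0$. The last coordinate has mean increment
$$\frac\epsilon s\Big(1+\frac{2|\nu|}D\Big)\le\frac{2\epsilon}s\le2\delta.$$

For item 3, we have $|G||\nu|/D\le\|\nu\|^2/(2s)$. Therefore
$$\langle\theta_G,p(\nu)\rangle\ge\epsilon\Big(\sum_{c\in G}\nu_c+\frac{\|\nu\|^2}{2s}\Big).$$
Every $\nu'$ in the image of $\tau_c$ has $\nu'_c\ge1$ or $\|\nu'\|^2\ge s$, which gives the last claim. ∎

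*Proof of Theorem 6.* If $m>\delta^{-2}$ or $d<3m$, the bound follows from Remark 1. Otherwise take
$$k=m,\qquad s=\big\lfloor\min\{(m\delta^2)^{-1/3},\ d/(3m)\}\big\rfloor\ge1,\qquad\epsilon=s\delta.$$
Then (4) holds and $D+1\le3sm\le d$. Apply Lemma 2 to the family $p(\nu)$ and the maps $\tau_c$, with a uniform color as the seed.

Let $G$ be the set of sampled seeds. By Lemma 3, every answer $x$ satisfies $\langle\theta_G,x\rangle\ge\epsilon/30$, and hence so does every action. Thus $\|x_t\|\ge\epsilon/(30\sqrt2)$ in every round.

Since $0=p(0)\in\mathcal K$, the fixed loss $f(x)=\|x\|$ forces regret at least $\epsilon T/(30\sqrt2)$. Finally, $\epsilon\ge\frac12\min\{(\delta/m)^{1/3},\delta d/(3m)\}$. ∎

## F Proof of Theorem 7

We need a form of Schulman's tree codes [17], and include the short proof.

**Lemma 4.** Let $n,J\ge1$ and $b=16n$. There are unit vectors $z_l(\alpha)\in\mathbb R^b$, for $l\in[J]$ and $\alpha\in(\mathbb F_2^n)^J$, such that $z_l(\alpha)$ depends only on $\alpha_1,\dots,\alpha_l$ and the following holds. If $\alpha$ and $\beta$ first differ at position $i$, then for every $i\le j\le J$,
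$$\sum_{l=i}^j\big(1-\langle z_l(\alpha),z_l(\beta)\rangle\big)\ge\frac{j-i+1}2.\tag{5}$$

*Proof.* Choose independent uniform matrices $M_0,\dots,M_{J-1}\in\mathbb F_2^{b\times n}$. Obtain $z_l(\alpha)$ from $\sum_{r\le l}M_{l-r}\alpha_r$ by mapping the bits $0,1$ to $\pm b^{-1/2}$. Put $w=j-i+1$. Then (5) says that the two encodings differ in at least $bw/4$ bits in positions $i,\dots,j$.

The difference of the encodings in these positions depends only on the string $(\alpha_l-\beta_l)_{l=i}^j$, and not on $i$. It is uniform on $\mathbb F_2^{bw}$. Indeed, position $l$ contains the uniform term $M_{l-i}(\alpha_i-\beta_i)$, and this matrix appears in no other nonzero term up to that position.

By Hoeffding's inequality, a given string fails with probability at most $e^{-bw/8}=e^{-2nw}$. The total failure probability is at most $\sum_{w\ge1}(2e^{-2})^{nw}<1$. ∎

If $m>\delta^{-4}$, then $\Lambda\le3\delta$ and Remark 1 suffices. So assume $m\le\delta^{-4}$. Fix $s,k,\epsilon$ satisfying (4), $k\le m$ and $sk\le4m$. We choose their values at the end.

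**The base algorithm.** Put $D=2sk$, $J=\lfloor m/k\rfloor$ and $N=D\lceil m/\delta\rceil$. A seed $a$ is uniform on $[N]$. Its color $c(a)\in[D]$ is its residue modulo $D$, which is also uniform.

A *letter* is a $k$-tuple of seeds, and a *word* is a sequence of $J$ letters. Identify letters with distinct elements of $\mathbb F_2^n$, where $n=k\lceil\log_2N\rceil$. For a word $\alpha$, an extra symbol $\perp$ and a seed $a$, define
$$q(\alpha)=\frac{(z_1(\alpha),\dots,z_J(\alpha))}{\sqrt J},\qquad q(\perp)=0,\qquad\mu(a)=\frac\delta{\sqrt{2m}}\big((a/N)^i\big)_{i=1}^{2m}.$$

Consider the family of all vectors $(p(\nu),q(\beta),\mu(a'))$, where $\nu\in I_0$, $a'\in[N]$, and $\beta$ is a word or $\perp$. Their squared norms are at most 22. The seed $a$ acts on indices by
$$\sigma_a(\nu,\beta,a')=\big(\tau_{c(a)}(\nu),\ \beta^a,\ a\big),$$
where $\beta^a={\perp}$ if $a$ occurs in $\beta$, and $\beta^a=\beta$ otherwise.

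A word contains at most $m$ seeds. The mean displacements of the three components are therefore at most $2\delta$, $m/N\le\delta$ and $2\delta$. Lemma 2 gives a valid pair whose answers with seed $a$ lie in $P_a$.

Since $D\le8m$ and $N\le16m^2/\delta\le16\delta^{-9}$, the number of coordinates is
$$D+1+16nJ+2m\le11m+16m\lceil\log_2N\rceil\le144\,m\log_2(2/\delta)\le d.$$

**Reading the seeds.** Every permitted action has the form $x=\sum_a\pi_ax^a$, where $x^a\in P_a$ and $\pi$ is a probability vector supported on the sampled seeds. Its third component is $\frac1{15}\sum_a\pi_a\mu(a)$. This determines the moments of $\pi$ of orders $0,\dots,2m$.

Two distributions with at most $m$ atoms each and the same such moments are equal, by invertibility of Vandermonde matrices. Hence $\pi$ is a function of $x$. We say that $x$ *uses* the seed $a$ if $\pi_a>0$.

**The adversary.** The adversary lists the distinct seeds used so far, in order of first use, breaking ties by value. In round $t$, the fully adaptive version builds this list from $x_1,\dots,x_t$. The weakly adaptive version builds it from $x_1,\dots,x_{t-1}$. The list has at most $m$ entries. On histories that no $m$-seed meta-algorithm can produce, the adversary plays the zero loss.

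Cut the list into $j\le J$ complete letters $\alpha_1,\dots,\alpha_j$ and a remainder of fewer than $k$ seeds. Let $G$ be the set of colors in the remainder. Let $r\in(\mathbb R^b)^J$ have blocks
$$r_l=-\frac{z_l(\alpha)}{j-l+1}\quad(l\le j),\qquad r_l=0\quad(l>j).$$
This vector depends only on the completed letters, and $\|r\|^2<\pi^2/6<2$. The loss in round $t$ is $\langle o_t,\cdot\rangle$, where $o_t=\frac12(\theta_G,r,0)\in\mathbb B$.

**The regret.** After the game, extend the completed letters to a word $\alpha$. It extends the prefix used in every round. Take the comparator
$$u=\tfrac1{15}(0,q(\alpha),\mu(1))\in\mathcal K.$$
Fix a round, a seed $a$, and a generator $x=\frac1{15}(p(\nu),q(\beta),\mu(a))$ of $P_a$. With the convention $z_l(\perp)=0$,
$$30\langle o_t,x-u\rangle=\langle\theta_G,p(\nu)\rangle+\frac1{\sqrt J}\sum_{l\le j}\frac{1-\langle z_l(\alpha),z_l(\beta)\rangle}{j-l+1}.\tag{6}$$
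The first term is nonnegative by Lemma 3, and so is every summand of the second. If $a$ is on the list, there are two cases.

- *The seed $a$ is in the remainder.* Then $c(a)\in G$ and $\nu$ is in the image of $\tau_{c(a)}$. By Lemma 3, the first term is at least $\epsilon/2$.
- *The seed $a$ is in a completed letter.* If $\beta={\perp}$, the summand $l=j$ equals 1. Otherwise $\beta$ avoids $a$, so it first differs from $\alpha$ at some position $i\le j$. For $l\ge i$, the denominators in (6) are at most $j-i+1$, so the sum is at least $1/2$ by (5). Either way, the second term is at least $1/(2\sqrt J)$.

By linearity, every round contributes nonnegative regret against $u$. A round whose action uses only listed seeds contributes at least
$$\tfrac1{60}\min\{\epsilon,J^{-1/2}\}.\tag{7}$$
When $k=1$, the remainder is always empty, and (7) can be replaced by $1/(60\sqrt m)$.

For the fully adaptive adversary, every action uses only listed seeds. For the weakly adaptive adversary, all but at most $m$ actions do, since each exception adds a seed to the list.

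**The parameters.** The choice $s=k=1$, $\epsilon=\delta$ gives the term $m^{-1/2}$, and Remark 1 gives the term $\delta$. It remains to treat the case in which $\epsilon_0=(\delta/m)^{1/5}$ is at least $\max\{\delta,m^{-1/2}\}$. Take
$$k=\lceil\epsilon_0^2m\rceil,\qquad s=\lceil\epsilon_0/\delta\rceil,\qquad\epsilon=\epsilon_0/2.$$
Then $k\le m$ and $J\le\epsilon_0^{-2}$. Both quantities being rounded are at least 1, so
$$sk\le4\epsilon_0^3m/\delta=4\epsilon_0^{-2}\le4m.$$
Thus (4) holds, and (7) equals $\epsilon_0/120$. Taking the largest of the three lower bounds completes the proof. ∎

## G Proof of Theorem 8

Let $N=\lceil\delta^{-2}\rceil\le T$, and let $\xi_1,\dots,\xi_N$ be a uniformly random orthonormal family in $\mathbb R^d$. Put $\mathcal K=\frac15\operatorname{conv}\{0,\xi_1,\dots,\xi_N\}$. The seed $\omega$ is uniform on $[N]$.

Given a history, the base algorithm forms the vectors $(\langle o_t,\xi_a\rangle)_{a\le N}$ and sets every entry of magnitude at most $\delta$ to zero. On these vectors it runs $\mathtt{OGD}$, started at $0$, over $\{y\ge0:\sum_ay_a\le1\}$. If the iterate is $y$, it answers
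$$\frac15\Big(\sum_ay_a\xi_a+\Big(1-\sum_ay_a\Big)\xi_\omega\Big).$$
Zeroing entries changes the regret by at most $2\delta T$ before scaling, and $\|\mathbb E_\omega\xi_\omega\|=N^{-1/2}$. The expected regret is therefore at most $\frac15(\sqrt{2T}+2\delta T+T/\sqrt N)\le\delta T$. So the pair is valid for every orthonormal family.

Condition on the seeds, on the coins of the meta-algorithm, and on the vectors $\xi_a$ for $a$ in the set $S$ of sampled seeds. Consider a reference run in which all entries outside $S$ are always set to zero.

Projection onto the simplex above has the form $y\mapsto(y-\kappa\mathbf 1)_+$ with $\kappa\ge0$, so coordinates outside $S$ stay zero. All answers in the reference run thus lie in $\frac15\operatorname{conv}\{\xi_a:a\in S\}$, and all its actions have norm at least $1/(5\sqrt m)$. The feedback is $x_t/\|x_t\|$, so the conditioning determines the whole reference run.

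This run submits at most $QT$ vectors of norm at most 1. Each $\xi_a$ with $a\notin S$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-N$. By concentration on the sphere, the probability that some such $\xi_a$ has inner product of magnitude above $\delta$ with some submitted vector is at most
$$2NQT\,e^{-(d-N)\delta^2/2}.$$
This is at most $1/2$ when $C_0$ is large enough.

Outside this event, the true run equals the reference run and has regret at least $T/(5\sqrt m)$ against $u=0$. The regret for $f(x)=\|x\|$ is never negative. Its expectation is therefore at least $T/(10\sqrt m)$, and some fixed orthonormal family attains this bound. ∎
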